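\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\prob}{\textsc{Fair$^{+}$ Max-Sum}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{Max-Sum Diversification under Overlapping Fairness Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data sample often has to represent groups that overlap. We study how to select $k$ points of a metric space, at least $k_i$ of them from each of $m$ overlapping groups, so that the sum of the pairwise distances is maximized. We assume $k\ge\sum_i k_i$. Then a feasible set always exists, although making the best use of the overlap is a set cover problem. When $m$ is part of the input, the Max-Min version of this problem admits no positive approximation ratio unless P=NP. We show that Max-Sum behaves differently: for every fixed $\epsilon>0$ there is a polynomial-time $(\frac49-\epsilon)$-approximation that meets every quota, for any number of groups and any pattern of overlap. Under the planted clique assumption, $\frac12$ cannot be exceeded even without groups. We reach $\frac12-\epsilon$ when each point is in at most two groups. For metrics of negative type these two ratios improve to $\frac23-\epsilon$ and $1-\epsilon$, and three groups per point rule out an approximation scheme unless P=NP. Finally, for arbitrary $k$ and with upper quotas as well, we obtain $\frac12-\epsilon$ in time fixed-parameter tractable in $m$ and $\epsilon$.
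\end{abstract}

\section{Introduction}\label{sec:intro}
Search results, committees and training sets are small samples of much larger collections. Two things are commonly asked of such a sample. It should be \emph{diverse}, so that its items are far apart, and it should be \emph{fair}, so that each designated group has enough representatives. In practice the groups overlap: a person has a gender, a region and several areas of expertise, and an article covers several topics.

Overlap changes the nature of the task. Consider a panel with $m$ seats that must include an expert on each of $m$ topics. Suppose that all the experts have the same background, and that the candidates with other backgrounds are experts on none of the topics. If each seat is reserved for one topic, the panel has no diversity at all. If one candidate knows every topic, appointing her releases $m-1$ seats for the other candidates. Thus all of the diversity may come from seats that are released by overlap, and releasing as many as possible is a set cover problem.

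\head{Our focus.}
Moumoulidou, McGregor and Meliou~\cite{MMM} introduced overlapping groups into diverse data selection, for the Max-Min objective. Their table of results has one empty cell, for the Max-Sum objective with overlapping groups. We ask what belongs there, and in particular whether the approximation ratio has to deteriorate as the number of groups grows.

We are given $n$ elements in a metric space, groups $\cU_1,\dots,\cU_m$, quotas $k_1,\dots,k_m$, and a sample size $k\ge K:=\sum_i k_i$. We seek $k$ elements, at least $k_i$ of them in $\cU_i$, with the largest sum of pairwise distances. For disjoint groups and $k=K$ this is the usual fair Max-Sum problem. We write $f$ for the largest number of groups that contain one element. Our main result is that overlap costs at most $\frac1{18}$ in the approximation ratio, whatever $m$ and $f$ are (Table~\ref{tab}).

\begin{table}[t]
\centering\small
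\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
& \textbf{Max-Sum, any metric} & \textbf{Max-Sum, negative type} & \textbf{Max-Min}\\ \hline
disjoint groups & $\frac12-\epsilon$ \cite{AMT,BJLY} & $1-\epsilon$ \cite{CEZ} & see Section~\ref{sec:related}\\ \hline
overlap, $f\le2$ & $\frac12-\epsilon$ (Thm.~\ref{thm:two}) & $1-\epsilon$ (Thm.~\ref{thm:two}) & no ratio (Thm.~\ref{thm:hard})\\ \hline
overlap, any $f$ & $\frac49-\epsilon$ (Thm.~\ref{thm:main}) & $\frac23-\epsilon$ (Thm.~\ref{thm:neg}), APX-hard & no ratio (Thm.~\ref{thm:hard})\\ \hline
\end{tabular}
\caption{Polynomial-time ratios for fixed $\epsilon$, lower quotas, $k\ge K$, and $m$ part of the input. The negative results assume P$\ne$NP.}\label{tab}
\end{table}

\subsection*{Contrast with prior work and related problems}

\head{Max-Sum with disjoint groups.}
Disjoint quotas form a matroid, and local search gives a $(\frac12-\epsilon)$-approximation over any matroid~\cite{AMT,BJLY}. Under the planted clique assumption no constant above $\frac12$ is achievable, even without groups~\cite{BGMS,BJLY}. For distances of negative type there is an approximation scheme~\cite{CEZ}.

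These algorithms can be applied to overlapping groups in two evident ways. One can credit each element to a single group, which gives a transversal matroid; the panel example shows that this can lose all the diversity. Or one can guess how many elements to take of each of the $2^m$ membership patterns, as is done in~\cite{MMM} for Max-Min. This keeps the ratio $\frac12-\epsilon$ but needs up to $(k+1)^{2^m}$ guesses. We know of no earlier polynomial-time guarantee when $m$ is part of the input.

\head{Max-Min with overlapping groups.}
The ratio in~\cite{MMM} is $1/(3\binom{m}{\lfloor m/2\rfloor}-1)$. Mahabadi, Narayanan and Sivashankar~\cite{MNS} obtain $\frac16$, also with upper quotas, in time $2^{2^{O(m^2)}}\mathrm{poly}(n)$. Mestre, Trinh and Wirth~\cite{MTW} obtain $\frac12$ in polynomial time when the quotas are large and may be missed by a small fraction. Some such concession is unavoidable for Max-Min (Theorem~\ref{thm:hard}). Our algorithms for $k\ge K$ need neither.

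\head{Outline of contributions.}
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item We define the problem and determine its basic limits. In particular, feasibility becomes NP-hard if $k\ge K$ is relaxed to $k\ge(1-\eta)K$ for any fixed $\eta>0$ (Section~\ref{sec:def}).
\item For $k\ge K$ and $f\le2$, we match the ratios known for disjoint groups (Section~\ref{sec:two}).
\item For $k\ge K$ and arbitrary overlap, we give a $(\frac49-\epsilon)$-approximation (Section~\ref{sec:main}). For metrics of negative type we obtain $\frac23-\epsilon$ (Section~\ref{sec:neg}).
\item For arbitrary $k$ with lower and upper quotas, we give a $(\frac12-\epsilon)$-approximation whose running time is a function of $m$ and $\epsilon$ times a fixed polynomial (Section~\ref{sec:fpt}).
\end{itemize}

\section{Fair Max-Sum Diversification: Background and Definition}

\subsection{Max-Sum Diversification}
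Let $\cU$ be a set of $n$ elements with a rational pseudometric $d$. A \emph{weighting} is a function $X:\cU\to\mathbb{R}_{\ge0}$, and its \emph{mass} is $|X|=\sum_uX(u)$. We identify a set with its indicator function, so $M+2C$ is the weighting with value $1$ on $M$ and $2$ on a disjoint set $C$. Inequalities between weightings are pointwise. Let
\[ d(X,Y)=\sum_{u,v}X(u)Y(v)\,d(u,v). \]
The diversity of a set $S$ is $d(S,S)$. This counts each pair twice, which does not affect ratios.

The pseudometric is of \emph{negative type} if $\sum_{u,v}z(u)z(v)d(u,v)\le0$ whenever $\sum_uz(u)=0$. Euclidean, Manhattan and Jaccard distances are examples. In that case
\begin{equation}\label{eq:neg}
2d(X,Y)\ge d(X,X)+d(Y,Y)\qquad\text{whenever }|X|=|Y|.
\end{equation}
In general we have only the following averaged triangle inequality.

\begin{lemma}\label{lem:tri}
For all weightings $X,Y,Z$,
\[ |Z|\,d(X,Y)\le|Y|\,d(X,Z)+|X|\,d(Y,Z),\qquad\text{and so}\qquad |Z|\,d(X,X)\le2|X|\,d(X,Z). \]
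\end{lemma}
\begin{proof}
Multiply $d(u,v)\le d(u,z)+d(v,z)$ by $X(u)Y(v)Z(z)$ and sum.
\end{proof}

\subsection{Fair Max-Sum Diversification with Overlaps}\label{sec:def}
\head{Problem definition and analysis.}
The input consists of arbitrary groups $\cU_1,\dots,\cU_m\subseteq\cU$, integer quotas $0\le k_i\le|\cU_i|$, and a size $k\le n$. An element may belong to no group.
\[ \prob:\qquad \text{maximize } d(S,S)\quad\text{subject to } |S|=k,\quad |S\cap\cU_i|\ge k_i\ \ \forall i\in[m]. \]
The size must be prescribed, since adding elements never lowers the objective. If $k\ge K$, we get a feasible set by taking $k_i$ elements of each group and padding their union. Throughout, $O$ denotes an optimal solution.

\begin{theorem}[\textsc{Hardness}]\label{thm:hard}
Let $m$ be part of the input.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item For every fixed $\eta>0$, deciding feasibility is NP-hard for $f=3$ and $k\ge(1-\eta)K$.
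\item Unless P=NP, \prob{} has no polynomial-time approximation scheme for $f=3$ and $k=K$, even on the real line.
\item With the Max-Min objective, it is NP-hard to decide whether the optimum is positive, even for $f=2$ and $k=K$ on the real line.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a three-dimensional matching instance with $3q$ vertices, each in some triple. Petrank~\cite{Pet} shows that, for some constant $\delta>0$, it is NP-hard to distinguish instances with a perfect matching from those whose matchings have at most $(1-\delta)q$ triples. Make each triple an element, and each vertex a group with quota $1$. Add one further group, consisting of $p$ new elements, with quota $p$. Then $K=3q+p$.

(a) Let $p=\lceil2q/\eta\rceil$ and $k=q+p\ge(1-\eta)K$. A feasible set exists exactly when a perfect matching does.

(b) Let $p=3q$ and $k=K=6q$. Place the elements defined so far at $0$, and place $k$ elements of no group at $1$. A feasible set with $j$ triples has diversity $2(3q+j)(3q-j)=2(9q^2-j^2)$. A perfect matching gives $16q^2$. In the other case, take a maximal matching among the $j$ triples, say of size $j'\le(1-\delta)q$. Every other chosen triple meets it, so $3q\le3j'+2(j-j')$. Hence $j\ge(1+\delta/2)q$, and the diversity is at most $(16-2\delta)q^2$.

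(c) Satisfiability is NP-hard when each variable occurs at most three times~\cite{Tov}. After removing pure literals, each literal occurs at most twice. Place both literals of variable $j$ at position $j$, and make each clause a group with quota $1$. Add $K$ elements of no group at distinct negative integers. A feasible set with positive minimum distance exists exactly when the formula is satisfiable.
\end{proof}

\section{Approximating Diversity}
In this section $k\ge K$. We fix an integer $t\ge6$, which will be $O(1/\epsilon)$. If $k<4t^2$ we solve the problem by exhaustive search, so we assume $k\ge4t^2$.

\subsection{Fair-and-Diverse Selection: At Most Two Groups per Element}\label{sec:two}
We describe a local search in the general form that we need later. Its input is a set $V\subseteq\cU$, integer demands $r_i\ge0$, a size $h\ge1$, and an integer weighting $Z\le2$ called the \emph{anchor}. We require:
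\begin{enumerate}[label=(R\arabic*),itemsep=0pt,topsep=2pt]
\item each element of $V$ lies in at most two groups with positive demand;
\item $\sum_ir_i\le h\le|V|$, and $r_i\le|V\cap\cU_i|$ for all $i$;
\item $h+|Z|\ge4t^2$.
\end{enumerate}
A set $T\subseteq V$ is \emph{admissible} if $|T|=h$ and $|T\cap\cU_i|\ge r_i$ for all $i$. By (R2), an admissible set is easy to find.

\head{Algorithm and intuition.}
Let $\Phi(T)=\frac12d(T,T)+d(T,Z)$. The procedure $\textsc{Improve}(V,r,h,Z)$ starts from any admissible set $T$. As long as some admissible $T'$ satisfies
\[ |T'\setminus T|\le4t\qquad\text{and}\qquad\Phi(T')>\Big(1+\frac1{th}\Big)\Phi(T), \]
it replaces $T$ by $T'$.

By (R1), two admissible sets differ by alternating paths and cycles. These may be long, and cutting one costs a seat. However, a long path contains many elements that serve two groups. Each of those releases a seat somewhere else, so the cuts use only a small fraction of the released seats.

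\head{Running-time analysis.}
One iteration examines $n^{O(t)}$ sets. After the first iteration $\Phi$ is at least the smallest positive distance $d_{\min}$, and it never exceeds $3n^2d_{\max}$. There are therefore $O(th\log(nd_{\max}/d_{\min}))$ iterations, which is polynomial in the input size.

\head{Approximation-factor analysis.}
The output is nearly optimal for the linear objective that it defines itself.

\begin{lemma}\label{lem:ls}
The output $T$ of \textsc{Improve} satisfies
\[ d(T,\,T+Z)\ \ge\ (1-5/t)\,d(T^*,\,T+Z) \]
for every admissible $T^*$. Consequently the same holds for every weighting $T^*$ that is at most a convex combination of admissible sets.
\end{lemma}
\begin{proof}
Write $w(X)=d(X,T+Z)$ and $J=T\cap T^*$.

\emph{Owners.} Split the demand of group $i$ into $r_i$ units. We give each unit an owner in $T\cap\cU_i$ and an owner in $T^*\cap\cU_i$, so that in either set the units of one group have distinct owners. First give $\min(r_i,|J\cap\cU_i|)$ of the units to distinct elements of $J\cap\cU_i$, which own them in both sets. Give the remaining units owners in $T\setminus J$ and in $T^*\setminus J$. This is possible because both sets are admissible.

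By (R1), no element owns more than two units. Let $T_0$ and $T_2$ be the sets of elements of $T$ that own zero and two units. The number of units is $h+|T_2|-|T_0|$, so (R2) gives
\begin{equation}\label{eq:free}
|T_2|\le|T_0|.
\end{equation}

\emph{Pieces.} Form a bipartite multigraph on $(T\setminus J)\cup(T^*\setminus J)$, in which each unit not owned by $J$ is an edge between its two owners. The components are paths, possibly single vertices, and even cycles. Walk along each component and delete every $t$-th vertex of $T_2$. Let $Q$ be the set of deleted vertices. By~\eqref{eq:free}, $|Q|\le|T_2|/t\le|T_0|/t$.

Call the remaining components \emph{pieces}. A piece has at most $2t$ vertices on each side. To \emph{apply} a piece, remove its vertices in $T$ and insert its vertices in $T^*$. Only vertices of $T$ were deleted from the graph, so every unit of a removed element has its other owner in the same piece. Hence applying any collection of pieces keeps all demands satisfied, and so does removing elements of $T_0$ in addition.

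\emph{Swaps.} Applying a piece changes the size by $-1$, $0$ or $+1$, and these changes sum to $|Q|$. Give each piece multiplicity $1$. If $Q\ne\emptyset$, then for each $e\in T_0$ create an extra piece that only removes $e$, with multiplicity $|Q|/|T_0|\le1/t$. The pieces with change $+1$ and those with change $-1$ now have the same total multiplicity, so we can pair them up fractionally. Paired pieces are disjoint, because an element of $T_0$ is either in $J$ or an isolated vertex.

These pairs, together with the pieces of change $0$, form a family of swaps $(\In,\Out)$ with multiplicities. Each swap leads to an admissible set and has $1\le|\In|=|\Out|\le4t$. Each element of $T^*\setminus T$ is inserted with total multiplicity $1$, so the multiplicities sum to at most $h$. The total removal is at most the weighting $(T\setminus T^*)+T/t$.

\emph{Summation.} A swap changes $\Phi$ by
\begin{equation}\label{eq:swap}
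w(\In)-w(\Out)+\tfrac12d(\In,\In)+\tfrac12d(\Out,\Out)-d(\In,\Out).
\end{equation}
Lemma~\ref{lem:tri}, with third weighting $T+Z$, and (R3) give $d(\In,\Out)\le(w(\In)+w(\Out))/t$. The search has stopped and $\Phi(T)\le w(T)$, so every swap satisfies
\[ (1-1/t)\,w(\In)-(1+1/t)\,w(\Out)\le\frac{w(T)}{th}. \]
Summing with multiplicities gives
\[ (1-1/t)\,w(T^*\setminus T)\le(1+1/t)\big(w(T\setminus T^*)+w(T)/t\big)+w(T)/t. \]
Adding $(1-1/t)w(J)\le(1+1/t)w(J)$ yields $(1-1/t)w(T^*)\le(1+4/t)w(T)$. Finally, $(t-1)/(t+4)\ge1-5/t$. The last sentence of the lemma follows because $w$ is linear and nonnegative.
\end{proof}

\begin{theorem}\label{thm:two}
For $k\ge K$, $f\le2$ and every fixed $\epsilon>0$, \prob{} has a polynomial-time $(\frac12-\epsilon)$-approximation. For metrics of negative type the ratio is $1-\epsilon$.
\end{theorem}
\begin{proof}
Let $S=\textsc{Improve}(\cU,(k_i)_i,k,0)$. Lemma~\ref{lem:ls} gives $d(S,S)\ge(1-5/t)\,d(O,S)$, and Lemma~\ref{lem:tri} gives $d(O,S)\ge\frac12d(O,O)$. For negative type, use~\eqref{eq:neg} instead to get $d(S,S)\ge\frac{1-5/t}{1+5/t}\,d(O,O)$.
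\end{proof}

\subsection{Fair-and-Diverse Selection: Arbitrary Overlap}\label{sec:main}
\head{Algorithm and intuition.}
The algorithm builds its solution in three layers.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Algorithm} \textsc{Fair$^{+}$-Layers}
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item \emph{Core.} Set $C=\emptyset$ and $r_i=k_i$. While some $v\notin C$ lies in at least three groups with $r_i>0$, add $v$ to $C$ and decrease by one the positive demand of every group containing $v$.
\item Let $c=|C|$ and $\varphi=\lceil2c/3\rceil$.
\item \emph{Middle layer.} $M=\textsc{Improve}(\cU\setminus C,\ r,\ k-c-\varphi,\ 2C)$. Let $P=C\cup M$.
\item \emph{Free layer.} $F=\textsc{Improve}(\cU\setminus P,\ 0,\ \varphi,\ 2P)$, or $F=\emptyset$ if $c=0$.
\item Return $S=C\cup M\cup F$.
\end{enumerate}
\end{minipage}}
\medskip

The core is chosen without looking at distances. Its purpose is to establish (R1), and it may take up a third of the seats. Two ideas keep the loss well below a third.

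First, the anchors carry weight $2$. A local search for the true objective would use weight $1$. With weight $2$, the quantities that Lemma~\ref{lem:ls} controls add up to the objective:
\begin{equation}\label{eq:layers}
d(S,S)=d(C,C)+d(M,\,M+2C)+d(F,\,F+2P).
\end{equation}
Only the pairs inside the core have no guarantee, and they are at most a ninth of all pairs. This is the source of the ratio $\frac12\cdot\frac89$.

Second, the core displaces elements of $O$, and these may be its most valuable ones. An element of the free layer is credited with its distances to almost all of $S$ twice. A few free seats can therefore make up for many displaced elements.

\head{Feasibility and running time.}
Each element of the core lowers the total demand by at least three. After Step~1,
\begin{equation}\label{eq:res}
r_i=\max(0,\,k_i-|C\cap\cU_i|)\qquad\text{and}\qquad\sum_ir_i\le K-3c\le k-3c.
\end{equation}
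In particular $c\le k/3$. Since $\varphi\le c$, both calls satisfy (R1)--(R3), with $h+|Z|\ge k$. The output has $k$ elements and meets every quota. Including the exhaustive search for small $k$, the running time is $n^{O(t^2)}$ times a polynomial in the input size.

\head{Approximation-factor analysis.}
If $c=0$, the proof of Theorem~\ref{thm:two} applies. Assume $c\ge1$.

The set $O\setminus C$ satisfies the demands $r_i$ and has at least $k-c$ elements. By~\eqref{eq:res}, it therefore has a subset $A$ of size exactly $k-3c$ that satisfies them. Let $B=O\setminus A$, so that $|B|=3c$. Split $B$ according to whether the first two layers contain the element:
\[ B_0=B\cap P,\qquad B_1=B\setminus P,\qquad O'=A\cup B_1=O\setminus B_0. \]
Write $a=|A|$, $b=|B_1|$ and $s=a+b=k-|B_0|$. We have $s>0$ because $|B_0|\le|P|<k$. Define
\[ \theta=\frac89,\qquad y=\frac{\varphi}{3c},\qquad x=\frac23-y,\qquad
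y'=\begin{cases}3y/2&\text{if }b\le2c,\\ y&\text{if }b>2c.\end{cases} \]
From $2c/3\le\varphi\le\min(c,\,2c/3+2/3)$ we get
\begin{equation}\label{eq:xy}
\tfrac29\le y\le\tfrac13,\qquad x\ge\tfrac49-\tfrac2{9c},\qquad x+2y\ge\theta,\qquad2x+2y=\tfrac43.
\end{equation}

We now choose the sets to which the two layers are compared. For $M$, take $A$ together with a uniformly random subset of $B\setminus C$ of size $2c-\varphi$. This is possible because $|B\setminus C|\ge2c$. The resulting set is admissible, and it contains each element of $B\setminus C$ with probability at least $(2c-\varphi)/(3c)=x$.

For $F$, take a uniformly random $\varphi$-subset of $B_1$ if $b\ge\varphi$. Otherwise take any $\varphi$-subset of $\cU\setminus P$ that contains $B_1$. Since $y'\le1$ and $y'b\le\varphi$, each element of $B_1$ is included with probability at least $y'$.

Lemma~\ref{lem:ls} and~\eqref{eq:layers} now give $d(S,S)\ge(1-5/t)\Lambda$, where
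\[ \Lambda=d(C,C)+d\big(A+x(B\setminus C),\ M+2C\big)+y'\,d(B_1,\ F+2P). \]
To collect terms, define
\[ \alpha=M+2C-\theta B_0,\qquad\beta=(x+2y')M+(2x+2y')C+y'F-\theta B_0. \]
Both are nonnegative, by~\eqref{eq:xy} and because $B_0\subseteq M\cup C$. The set $B\setminus C$ is the disjoint union of $B_1$ and $B\cap M$. Also, $B_0$ is the disjoint union of $B\cap M$ and $B\cap C$, so
\[ d(C,C)+x\,d(B\cap M,\ M+2C)\ \ge\ x\,d(B_0,B_0). \]
Therefore
\begin{equation}\label{eq:lambda}
\Lambda\ \ge\ x\,d(B_0,B_0)+\theta\,d(O',B_0)+d(A,\alpha)+d(B_1,\beta).
\end{equation}
The first two terms account for the pairs of $O$ that meet $B_0$. The next lemma accounts for all other pairs.

\begin{lemma}\label{lem:rest}
$d(A,\alpha)+d(B_1,\beta)\ge\frac\theta2\,d(O',O')$.
\end{lemma}
\begin{proof}
\emph{Case 1: $b\le2c$.} Here $x+2y'=\frac23+2y\ge1$ and $2x+2y'=\frac43+y\ge\frac{14}9$. So both $\alpha$ and $\beta$ are at least the nonnegative weighting $\nu=M+\frac{14}9C-\theta B_0$. Using $c\le k/3$ and $k\ge9$,
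\[ |\nu|+\theta|B_0|=k-\varphi+\tfrac59c\ \ge\ k-\tfrac c9-\tfrac23\ \ge\ \theta k. \]
Thus $|\nu|\ge\theta s$, and Lemma~\ref{lem:tri} gives $d(O',\nu)\ge\frac\theta2d(O',O')$.

\emph{Case 2: $b>2c$.} Now $y'=y$ and $|B_0|<c$, so $s\ge2k/3$. Let $\nu=\theta M+\frac43C-\theta B_0$, which is nonnegative. We have $\beta\ge\nu$ by~\eqref{eq:xy}, and $\alpha\ge M+\frac32C-B_0=\frac98\nu$. The mass of $\nu$ is
\[ |\nu|=\theta(s-g),\qquad\text{where }g=\varphi-c/2. \]
On the one hand, $g\le c<b$. On the other hand, since $k\ge36$,
\[ g\le\frac c6+\frac23\le\frac k{18}+\frac23\le\frac{2k}{27}\le\frac s9. \]
Let $\mu=\nu/(s-g)$, which has mass $\theta$. The two bounds on $g$ say that $a\le s-g$ and $s\le\frac98(s-g)$. Hence
\begin{equation}\label{eq:mu}
a\mu\le\nu\le\beta\qquad\text{and}\qquad s\mu\le\tfrac98\nu\le\alpha.
\end{equation}
Next we bound the mass of $\beta$. Substituting $x=\frac23-y$ and $\varphi=3cy$,
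\begin{align*}
|\beta|+\theta|B_0|&=x(k+c-\varphi)+y(2k-\varphi)=\tfrac23(k+c)+y(k-3c)\\
&\ge\tfrac23(k+c)+\tfrac29(k-3c)=\theta k.
\end{align*}
So $|\beta|\ge\theta s$, and the nonnegative weighting $\beta-a\mu$ has mass at least $\theta b$. Three applications of Lemma~\ref{lem:tri} give
\begin{align*}
\tfrac\theta2\,d(A,A)&\le a\,d(A,\mu),\\
\theta\,d(A,B_1)&\le b\,d(A,\mu)+a\,d(B_1,\mu),\\
\tfrac\theta2\,d(B_1,B_1)&\le d(B_1,\,\beta-a\mu).
\end{align*}
Their sum is $\frac\theta2d(O',O')\le d(A,s\mu)+d(B_1,\beta)$, and~\eqref{eq:mu} completes the proof.
\end{proof}

Combining Lemma~\ref{lem:rest} with~\eqref{eq:xy} and~\eqref{eq:lambda}, we obtain
\[ \Lambda\ \ge\ \tfrac49\,d(O,O)-\tfrac2{9c}\,d(B_0,B_0). \]
By Lemma~\ref{lem:tri}, $k\,d(B_0,B_0)\le2|B_0|\,d(B_0,O)\le6c\,d(O,O)$. Therefore
\[ d(S,S)\ \ge\ \Big(1-\frac5t\Big)\Big(\frac49-\frac4{3k}\Big)d(O,O)\ \ge\ \Big(\frac49-\frac3t\Big)d(O,O). \]
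Taking $t=\max(6,\lceil3/\epsilon\rceil)$ proves our main result.

\begin{theorem}\label{thm:main}
For $k\ge K$ and any number of overlapping groups, \textsc{Fair$^{+}$-Layers} returns a feasible set of diversity at least $(\frac49-\epsilon)\,d(O,O)$. It is deterministic, and its running time is $n^{O(1/\epsilon^2)}$ times a polynomial in the input size.
\end{theorem}

\head{The analysis is tight.}
Take $k=3c$ groups, each with quota $1$. Let $c$ elements at mutual distance $0$ cover the groups in disjoint triples. Give each group one private element, and let the private elements be at mutual distance $2$. Add $2c$ elements of no group, and set all other distances to $1$. The core consists of the first $c$ elements. If both searches start from the elements of no group, a swap gains only $O(t^2)$, so for $k$ large compared with $t^3$ they stop at once. The output has diversity at most $k^2-c^2$, while the optimum is $2k(k-1)$.

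\head{Connections to prior art.}
Taking large sets greedily and finishing with a matching is a classical approach to set cover~\cite{GHY}. It has also been used to maximize the number of sets saved~\cite{Hal,DF}, which corresponds to our released seats. Charging each element with its distances to the earlier ones comes from the analysis of greedy dispersion~\cite{RRT,BG}. Guiding a local search by a modified objective is known as non-oblivious local search~\cite{KMSV}. Exchanges along short segments of alternating paths were used for Max-Sum under two matroid constraints in~\cite{CEZ}. The new ingredients here are the payment for cuts by released seats in~\eqref{eq:free} and the analysis of the three layers.

\subsection{Fair-and-Diverse Selection: Metrics of Negative Type}\label{sec:neg}
\head{Algorithm and intuition.}
For negative type, two layers and the true objective suffice. Compute $C$ and $r$ as in Step~1, let $T=\textsc{Improve}(\cU\setminus C,\ r,\ k-c,\ C)$, and return $S=C\cup T$. Feasibility and the running time follow as before. The point is that each element of $O$ can keep its seat with probability $\frac23$.

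\begin{theorem}\label{thm:neg}
For $k\ge K$, metrics of negative type and every fixed $\epsilon>0$, \prob{} has a polynomial-time $(\frac23-\epsilon)$-approximation for any number of overlapping groups.
\end{theorem}
\begin{proof}
Define $A$ and $B$ as in Section~\ref{sec:main}. Let $T^*$ consist of $A$ and a uniformly random $2c$-subset of $B\setminus C$, and let $W=C+\mathbb{E}[T^*]$. Then $|W|=k$ and $W\ge\frac23O$. So $W=\frac23O+W'$ for a weighting $W'$ of mass $k/3$.

Lemma~\ref{lem:tri} gives $d(W',S)\ge\frac16d(S,S)$. Together with Lemma~\ref{lem:ls} and~\eqref{eq:neg},
\[ d(S,S)\ \ge\ (1-5/t)\,d(W,S)\ \ge\ (1-5/t)\big(\tfrac13d(O,O)+\tfrac12d(S,S)\big). \]
Rearranging gives $d(S,S)\ge\frac23\cdot\frac{1-5/t}{1+5/t}\,d(O,O)$.
\end{proof}

In a general metric this argument yields only $\frac25-\epsilon$, which is why Section~\ref{sec:main} changes the anchors and adds a layer.

\section{Generalizing to Upper Quotas and Arbitrary Sample Size}\label{sec:fpt}
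We now drop the assumption $k\ge K$ and require $k_i\le|S\cap\cU_i|\le u_i$ for given upper quotas $u_i$. By Theorem~\ref{thm:hard}(a), polynomial time is then impossible for unbounded $m$ unless P=NP. We show that the ratio $\frac12-\epsilon$ can be attained without letting $m$ enter the exponent of $n$. The use of short sign-compatible exchanges follows the approach of~\cite{MNS} to Max-Min.

We use the Graver basis bound of~\cite{EHK}: if a matrix has $p$ rows and entries in $\{-1,0,1\}$, then every integer vector $z$ in its kernel is a sum of integer kernel vectors, each of $\ell_1$-norm at most $(2p+1)^p$ and each lying coordinatewise between $0$ and $z$. Let $\gamma=(2m+3)^{m+1}$.

\head{Algorithm and intuition.}
The \emph{type} of an element is the set of groups containing it. Feasibility depends only on the number of selected elements of each type. Lenstra's algorithm~\cite{Len}, with at most $2^m$ variables, therefore finds a feasible set $S$ or shows that none exists.

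If $k<\gamma/\epsilon$, try all feasible vectors of type counts. Each defines a partition matroid, to which we apply the $(\frac12-\epsilon)$-approximation of~\cite{BJLY}.

Otherwise, let $w(X)=d(X,S)$. Among the swaps with $|\In|=|\Out|\le\gamma$ that keep $S$ feasible, find one that maximizes
\[ G(\In,\Out)=(1-\epsilon)\,w(\In)-(1+\epsilon)\,w(\Out). \]
If $G>\epsilon\,w(S)/k$, apply the swap, update $w$ and repeat. If not, return $S$.

\begin{theorem}\label{thm:fpt}
For arbitrary $k$ and arbitrary lower and upper quotas on $m$ overlapping groups, one can decide feasibility and find a $(\frac12-\epsilon)$-approximate feasible set in time $g(m,\epsilon)$ times a fixed polynomial in the input size, for a computable function $g$.
\end{theorem}
\begin{proof}
If $k<\gamma/\epsilon$, there are at most $(\gamma/\epsilon+1)^{2^m}$ vectors to try, and one of them is that of $O$.

Suppose $k\ge\gamma/\epsilon$. To maximize $G$, enumerate the type counts of $\In$ and $\Out$; the number of choices depends only on $m$. Within each type, insert the elements with the largest $w$ and remove those with the smallest. By~\eqref{eq:swap} and Lemma~\ref{lem:tri}, a swap raises $\frac12d(S,S)$ by at least $G$. So each iteration multiplies the diversity by more than $1+2\epsilon/k$, or makes it positive, and the number of iterations is polynomial in the input size and $1/\epsilon$.

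Let $S$ be the output, and let $\chi_v\in\{0,1\}^m$ record the groups of $v$. Form a matrix with a column $(1,\chi_v)$ for each $v\in O\setminus S$, a column $-(1,\chi_v)$ for each $v\in S\setminus O$, and a column $(0,-e_i)$ for each group $i$. Its kernel contains the vector with entry $1$ for every element and entry $|O\cap\cU_i|-|S\cap\cU_i|$ for group $i$.

Decomposing this vector partitions the symmetric difference of $O$ and $S$ into at most $k$ swaps with $|\In|=|\Out|\le\gamma$. After any one of them, each group count lies between its values in $S$ and in $O$, so the set is still feasible. Summing $G\le\epsilon\,w(S)/k$ over these swaps and adding the common elements gives $(1-\epsilon)w(O)\le(1+2\epsilon)w(S)$. By Lemma~\ref{lem:tri}, $d(S,S)\ge\frac12(1-3\epsilon)\,d(O,O)$. It remains to rescale $\epsilon$.
\end{proof}

\section{Related Work}\label{sec:related}
Without constraints, Max-Sum has $\frac12$-approximations based on matchings and on greedy selection~\cite{HRT,BG}. For Max-Min with disjoint groups, the guarantees of~\cite{MMM} were improved by Addanki et al.~\cite{AMMM}. Recent work gives constant ratios when $m$ is bounded~\cite{MNS,AAB} or in time exponential in $k$~\cite{MTW}.

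Zhang and Gionis~\cite{ZG} study Max-Sum over overlapping clusters. They select a set for each cluster and add up the distances within these sets. In our problem there is a single sample, and an element counts toward all of its groups at once. Xu, Zhang and Nguyen~\cite{XZN} also reward elements that serve several categories, through a soft-minimum objective rather than quotas. Overlapping quotas have been studied for multiwinner voting~\cite{CHV} and for clustering~\cite{TGOG}. There, too, deciding feasibility is an obstacle, and it is addressed by restricting the overlap, relaxing the quotas or allowing parameterized running times.

\section{Summary and Future Directions}
When the sample is at least as large as the sum of the quotas, fair Max-Sum diversification has a constant approximation ratio under any number of overlapping groups, with every quota met. This separates it from Max-Min, which has no positive ratio in the same setting unless P=NP.

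\head{Improved bounds.}
We do not know whether $\frac12-\epsilon$ is achievable in polynomial time for $f\ge3$. The tight example in Section~\ref{sec:main} indicates that the core would have to take distances into account. For negative type, the best ratio lies between $\frac23$ and some constant below $1$, assuming P$\ne$NP.

\head{Faster algorithms.}
The exponent of our running time for $k\ge K$ depends on $\epsilon$. It would be useful to replace the enumeration of swaps by weighted matching computations.

\end{document}
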